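# On the lifted semidefinite representations of $\sqrt{ab}$: approximating $\operatorname{trace}A^{1/2}B^{1/2}$ with almost linear size

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite representation of a scalar function can be lifted to matrices by substituting a matrix block for every variable. Sagnol proved that for a function $f$ of one variable, the lift always computes $\operatorname{trace}f(X)$. We study the function $\sqrt{ab}$, whose lift depends on the chosen representation. For every $m$ and every $\varepsilon\in(0,\frac12]$, we construct an exact representation of $\sqrt{ab}$ by a Hermitian linear matrix inequality of size $O(\log^*m+\log\frac1\varepsilon)$, where $\log^*$ is the iterated logarithm. Its lift computes $\operatorname{trace}A^{1/2}B^{1/2}$ with relative error at most $\varepsilon$ for all positive semidefinite $m\times m$ matrices $A$ and $B$. No bound on their spectra, or on the value, is needed. The resulting semidefinite program has almost linear size in $m$, whereas the known exact formulation has quadratic size. The main tool is a block inequality that leaves a self-dual cone invariant and, at the price of a small loss, reduces a condition number to a multiple of its logarithm.

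**Keywords:** semidefinite representability, Lieb's concavity theorem, matrix geometric mean, quantum Rényi divergences

**AMS Classification:** 90C22, 15A45, 47A63

## 1 Introduction

Take a semidefinite representation (SDR) of a convex or concave function $f$ of one real variable, and replace each variable by an $m\times m$ matrix. Sagnol [17, Theorem 3.1] showed that the resulting linear matrix inequality (LMI) represents $\operatorname{trace}f(X)$, whichever SDR was chosen. This function therefore has an SDR of size $O(m)$.

The same substitution makes sense for functions of two variables, but the result then depends on the SDR. Consider two descriptions of the inequality $t\le\sqrt{ab}$:

$$\exists x\in\mathbb R:\ \begin{pmatrix}a&x\\x&b\end{pmatrix}\succeq0,\ t\le x,\qquad\text{and}\qquad\exists z\in\mathbb C:\ \begin{pmatrix}a&z\\\bar z&b\end{pmatrix}\succeq0,\ t\le\operatorname{Re}z.$$

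The first is the building block of the representations of matrix powers in [17, 10]. Its lift computes the trace of the matrix geometric mean $A\sharp B$ [1]. The lift of the second computes the fidelity $\operatorname{trace}(A^{1/2}BA^{1/2})^{1/2}$ [19]. Neither gives the most literal matrix version of $\sqrt{ab}$, namely

$$\operatorname{trace}A^{1/2}B^{1/2},\tag{1}$$

which is concave by a theorem of Lieb [12]. They do not even approximate it within a constant factor. For the projectors on two distinct lines whose angle has cosine $c$, the two lifts give $0$ and $c$, while (1) equals $c^2$. This leads to our question:

> *Is there a small SDR of $\sqrt{ab}$ whose lift computes (1) to a prescribed relative accuracy, on all pairs of positive semidefinite matrices?*

Two kinds of semidefinite programs (SDP) are known for (1). Fawzi and Saunderson [5] represent it exactly through the geometric mean of $A\otimes I$ and $I\otimes\bar B$, which takes an LMI of size $2m^2$. The same quadratic cost arises for the quantum relative entropy, and the problem of reducing it is raised in [6, §6].

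The second approach combines a variational formula going back to Pusz and Woronowicz [16] with a quadrature rule, as in [3, 8]. Each node then costs only $O(m)$. However, this amounts to replacing $\sqrt x$ by a rational function, and no rational function stays within a constant factor of $\sqrt x$ on $(0,\infty)$. The error is small compared with $\operatorname{trace}(A+B)$, but not compared with (1).

We answer the question in the affirmative. Theorem 5.2 gives an SDR of $\sqrt{ab}$, with Hermitian coefficients, whose lift has relative error at most $\varepsilon$ on all positive semidefinite $m\times m$ matrices and has size

$$O\Big(m\big(\log^*m+\log\tfrac1\varepsilon\big)\Big).$$

Here $\log^*m$ is the number of times $\log_2$ must be applied to bring $m$ down to at most $1$, so that $\log^*m\le5$ for $m\le2^{65536}$. The theorem also covers $\operatorname{trace}K^*A^{1/2}KB^{1/2}$ and, for positive definite $A$ and $B$, the jointly convex function $\operatorname{trace}Z^*A^{-1/2}ZB^{-1/2}$.

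The construction repeats the constraint

$$ge\ \ge\ \tfrac12(p^2+q^2),$$

which passes from one pair of nonnegative numbers $(g,e)$ to another pair $(p,q)$. For scalars this is a redundant way of bounding $\sqrt{ge}$ from below by $\sqrt{pq}$. For matrices, Theorem 4.2 shows that this step preserves exactly a cone from which (1) can be recovered. Lemma 4.4 shows that it can also be used to make the pair much better conditioned. After $\log^*m+1$ steps, a quadrature rule is accurate in the relative sense.

Relative accuracy is the relevant notion in quantum information theory, where one takes logarithms of these functions. For density matrices, $-2\log\operatorname{trace}A^{1/2}B^{1/2}$ is the Petz–Rényi divergence of order $\frac12$. We obtain it with additive error $O(\varepsilon)$, however large it is. Corollary 5.3 gives the same for the Petz order $\frac32$ and the sandwiched order $2$, on positive definite matrices. We do not obtain an exact representation, and we do not treat $\operatorname{trace}A^pB^{1-p}$ for other $p\in(0,1)$; see Remark 5.4.

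## 2 Preliminaries

We write $\mathbb H_m$, $\mathbb H_m^+$ and $\mathbb H_m^{++}$ for the Hermitian, positive semidefinite and positive definite $m\times m$ matrices. The Löwner order is denoted by $\preceq$ and the Frobenius norm by $\|\cdot\|_F$. We use the notion of SDR from [2], with Hermitian coefficients.

**Definition 2.1** (SDR and lift). An *SDR of size $N$* of a set $\mathcal S\subset\mathbb R^n$ is a family of matrices $F_i,F'_j\in\mathbb H_N$ such that

$$\mathbf x\in\mathcal S\iff\exists\mathbf y\in\mathbb R^{n'}:\ F_0+\sum_ix_iF_i+\sum_jy_jF'_j\succeq0.$$

Its *lift* to $m\times m$ matrices is the set of $(X_1,\dots,X_n)\in(\mathbb H_m)^n$ for which there are $Y_j\in\mathbb H_m$ with

$$F_0\otimes I_m+\sum_iF_i\otimes X_i+\sum_jF'_j\otimes Y_j\succeq0.$$

The lift has size $Nm$. Several LMIs count as one block diagonal LMI. A complex variable $z$ stands for two real ones, so $z$ and $\bar z$ lift to an arbitrary complex matrix $Z$ and its adjoint $Z^*$. A Hermitian LMI can be rewritten as a real symmetric LMI of twice the size.

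**Definition 2.2** (Lifted value). An *SDR of $\sqrt{ab}$* is an SDR of $\{(a,b,t):a,b\ge0,\ t\le\sqrt{ab}\}$. Its *lifted value* $\Phi(A,B)$ is the supremum of $\operatorname{trace}T$ over all $T$ such that $(A,B,T)$ belongs to the lift.

The geometric mean of $A,B\in\mathbb H_m^{++}$ is $A\sharp B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. Besides Schur complements and the operator monotonicity of the square root, we need three facts.

- *Lieb's theorem* [12]. For every square matrix $C$, the function $(A,B)\mapsto\operatorname{trace}A^{1/2}CB^{1/2}C^*$ is concave on $\mathbb H_m^+\times\mathbb H_m^+$.

- *The Lyapunov equation.* If $G,W\succeq0$ and $\operatorname{range}W\subset\operatorname{range}G$, then $GX+XG=W$ has the positive semidefinite solution
$$X=\int_0^\infty e^{-tG}We^{-tG}\,dt.\tag{2}$$

- *The pinching inequality* [9]. If $S\succeq0$ and $\Pi_1,\dots,\Pi_r$ are orthogonal projectors with sum $I$, then
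$$S\preceq r\sum_j\Pi_jS\Pi_j.\tag{3}$$

## 3 Lifting an SDR of $\sqrt{ab}$

The two SDRs of the introduction are the extreme cases. This is a version of the known extremality of these two quantities among quantum fidelities [7, 13].

**Proposition 3.1.** *For every SDR of $\sqrt{ab}$ and all $A,B\in\mathbb H_m^{++}$,*

$$\operatorname{trace}A\sharp B\le\Phi(A,B)\le\operatorname{trace}(A^{1/2}BA^{1/2})^{1/2}.$$

*Proof.* Let $A^{-1/2}BA^{-1/2}=\sum_jb_ju_ju_j^*$ be a spectral decomposition, and let $c$ be the largest eigenvalue of $A$. The matrices $P_j=c^{-1}A^{1/2}u_ju_j^*A^{1/2}$ and $P_0=I-c^{-1}A$ are positive semidefinite and have sum $I$. Take a solution of the scalar LMI at $(c,cb_j,c\sqrt{b_j})$ and tensor it with $P_j$. Do the same at $(0,0,0)$ with $P_0$. Summing shows that $(A,B,A\sharp B)$ belongs to the lift.

For the upper bound, let $(A,B,T)$ belong to the lift. Compressing all blocks by a unit vector $v$ gives $v^*Tv\le\sqrt{(v^*Av)(v^*Bv)}$. The matrix $R=A^{-1}\sharp B$ satisfies $RAR=B$. Summing over an orthonormal basis of eigenvectors of $R$ therefore gives $\operatorname{trace}T\le\operatorname{trace}AR=\operatorname{trace}(A^{1/2}BA^{1/2})^{1/2}$. $\square$

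To single out (1) within this range, we introduce a cone of triples. For $y=(G,E,M)$ and $y'=(G',E',M')$ in $(\mathbb H_m^+)^3$, put

$$\langle y,y'\rangle=\tfrac12\operatorname{trace}(GE'+EG')-\operatorname{trace}MM',\qquad CyC^*=(CGC^*,CEC^*,CMC^*).$$

Define

$$\mathcal K_m=\big\{(G,E,M)\in(\mathbb H_m^+)^3:\ \operatorname{trace}GXEX\ge\operatorname{trace}MXMX\ \text{ for all }X\in\mathbb H_m\big\}.\tag{4}$$

The condition can be written $\langle y,XyX\rangle\ge0$, and for $m=1$ it reads $\mu\le\sqrt{ge}$.

Several properties are immediate from (4). The set $\mathcal K_m$ is closed. It is stable under $y\mapsto CyC^*$ for every square matrix $C$. It is also stable under increasing $G$ or $E$, and under multiplying $M$ by a number in $[0,1]$.

We call $(G,E,M)\in(\mathbb H_m^+)^3$ *balanced* if $GE+EG\succeq2M^2$.

**Lemma 3.2.** *Let $(G,E,M)\in\mathcal K_m$ and $\tau>0$. There is an invertible matrix $C$ such that $(G',E',M')=C(G+\tau I,E+\tau I,M)C^*$ satisfies $G'E'+E'G'\succ2M'^2$.*

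*Proof.* For the perturbed triple, the inequality in (4) is strict when $X\ne0$. After a congruence, we may write this triple as $(G,I,M)$ with $G\succ0$. The operators $\mathcal L(X)=GX+XG$ and $\mathcal M(X)=2MXM$ are self-adjoint on $\mathbb H_m$ and satisfy $0\preceq\mathcal M\prec\mathcal L$. Hence $\mathcal L^{-1}\mathcal M$ has spectral radius less than $1$, and

$$X=\sum_{j\ge0}(\mathcal L^{-1}\mathcal M)^j\mathcal L^{-1}(I)$$

solves $GX+XG-2MXM=I$. By (2) every term is positive semidefinite, and the first one is $\frac12G^{-1}$. So $X\succ0$. The congruence by $X^{1/2}$ gives $G'E'+E'G'-2M'^2=X\succ0$. $\square$

**Lemma 3.3.** *If $y$ and $y'$ are balanced, then $\langle y,Cy'C^*\rangle\ge0$ for every square matrix $C$. In particular, balanced triples belong to $\mathcal K_m$.*

*Proof.* Adding $\tau I$ to $E$ and $E'$ keeps the triples balanced, so by continuity we may assume $E,E'\succ0$. Put $H=\frac12(GE+EG)$ and define $H'$ likewise. The function $\psi(A,B)=\operatorname{trace}A^{1/2}CB^{1/2}C^*$ is concave and positively homogeneous, hence superadditive. For $t>0$ we get

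$$\psi(E^2+tH,E'^2+tH')-\psi(E^2,E'^2)\ge t\,\psi(H,H')\ge t\operatorname{trace}MCM'C^*,$$

where the last step uses $H^{1/2}\succeq M$ and $H'^{1/2}\succeq M'$. Since $(E^2+tH)^{1/2}=E+\frac t2G+O(t^2)$, dividing by $t$ and letting $t\to0$ proves the first claim. The second is the case $y'=y$. $\square$

The next statement is a self-duality property. The cone $\mathcal K_m$ is a variant of the self-dual operator system of Ng and Paulsen [14], which derives from Pisier's space $OH$ [15].

**Proposition 3.4.** *A triple $y\in(\mathbb H_m^+)^3$ belongs to $\mathcal K_m$ if and only if $\langle y,y'\rangle\ge0$ for all $y'\in\mathcal K_m$. In particular, $\mathcal K_m$ is a convex cone.*

*Proof.* By Lemma 3.2, every element of $\mathcal K_m$ is a limit of congruent images of balanced triples. Since $\langle CyC^*,y'\rangle=\langle y,C^*y'C\rangle$, the "only if" part follows from Lemma 3.3.

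For the converse, we may assume $G,E\succ0$, since adding $\tau I$ to them preserves the hypothesis and $\mathcal K_m$ is closed. We may also assume $M\ne0$. Define $\lambda>0$ by

$$\lambda^{-2}=\max_{X\in\mathbb H_m\setminus\{0\}}\frac{\operatorname{trace}MXMX}{\operatorname{trace}GXEX},$$

and let $X$ attain the maximum. Then $(G,E,\lambda M)\in\mathcal K_m$, so $y'=X(G,E,\lambda M)X\in\mathcal K_m$. This gives

$$0\le\langle y,y'\rangle=(\lambda^2-\lambda)\operatorname{trace}MXMX.$$

Hence $\lambda\ge1$ and $y\in\mathcal K_m$. $\square$

We now recover (1) from $\mathcal K_m$, or from an inner approximation $\mathcal C$ of it. Consider the constraints

$$(A,U,M)\in\mathcal C,\qquad(B,V,N)\in\mathcal C,\qquad\begin{pmatrix}M&Z\\Z^*&N\end{pmatrix}\succeq0,\tag{5}$$

and the two values

$$\begin{aligned}\Psi_{\mathcal C}(Z,A,B)&=\inf_{U,V,M,N}\big\{\tfrac12\operatorname{trace}(U+V):\ (5)\text{ holds}\big\},\\ \Phi_{\mathcal C,K}(A,B)&=\sup_{Z,U,V,M,N}\big\{2\operatorname{Re}\operatorname{trace}K^*Z-\tfrac12\operatorname{trace}(U+V):\ (5)\text{ holds}\big\}.\end{aligned}$$

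**Proposition 3.5.** *Let $\mathcal C\subset\mathcal K_m$ and $\theta\in(0,1]$. Assume that $(G,E,\theta M)\in\mathcal C$ whenever $(G,E,M)\in\mathcal K_m$.*

*(i) For all $A,B\in\mathbb H_m^+$ and $K\in\mathbb C^{m\times m}$,*
$$\theta^2\operatorname{trace}K^*A^{1/2}KB^{1/2}\le\Phi_{\mathcal C,K}(A,B)\le\operatorname{trace}K^*A^{1/2}KB^{1/2},$$
*and the lower bound is the value of a feasible point.*

*(ii) For all $A,B\in\mathbb H_m^{++}$ and $Z\in\mathbb C^{m\times m}$,*
$$\operatorname{trace}Z^*A^{-1/2}ZB^{-1/2}\le\Psi_{\mathcal C}(Z,A,B)\le\theta^{-2}\operatorname{trace}Z^*A^{-1/2}ZB^{-1/2}.$$

*Proof.* Assume first that $A,B\succ0$ and that (5) holds with $\mathcal K_m$ in place of $\mathcal C$. Put

$$\hat M=A^{-1/4}MA^{-1/4},\qquad\hat N=B^{-1/4}NB^{-1/4},\qquad\hat Z=A^{-1/4}ZB^{-1/4}.$$

Taking $X=A^{-1/2}$ in (4) gives $\operatorname{trace}U\ge\|\hat M\|_F^2$. Likewise $\operatorname{trace}V\ge\|\hat N\|_F^2$. The block inequality implies $\hat Z=\hat M^{1/2}C\hat N^{1/2}$ for a contraction $C$. Therefore

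$$\|\hat Z\|_F^2=\operatorname{trace}\hat MC\hat NC^*\le\|\hat M\|_F\|\hat N\|_F\le\tfrac12\operatorname{trace}(U+V).$$

This is the lower bound in (ii). With $\hat K=A^{1/4}KB^{1/4}$, it also shows that the objective in (i) is at most

$$2\operatorname{Re}\operatorname{trace}\hat K^*\hat Z-\|\hat Z\|_F^2\le\|\hat K\|_F^2,$$

which is the upper bound in (i). For singular $A$ or $B$, add $\tau I$ to both and let $\tau\to0$.

Now let $A,B\succeq0$, and let $\hat Z$ be any matrix with $\operatorname{range}\hat Z\subset\operatorname{range}A$ and $\operatorname{range}\hat Z^*\subset\operatorname{range}B$. Put $\hat M=(\hat Z\hat Z^*)^{1/2}$ and $\hat N=(\hat Z^*\hat Z)^{1/2}$, so that $\left(\begin{smallmatrix}\hat M&\hat Z\\\hat Z^*&\hat N\end{smallmatrix}\right)\succeq0$. By (2) there is $\hat U\succeq0$ with

$$A^{1/2}\hat U+\hat UA^{1/2}=2\hat M^2.\tag{6}$$

The triple $(A^{1/2},\hat U,\hat M)$ is balanced. Hence $(A,U,M):=A^{1/4}(A^{1/2},\hat U,\hat M)A^{1/4}$ lies in $\mathcal K_m$, and (6) gives $\operatorname{trace}U=\|\hat Z\|_F^2$. Construct $(B,V,N)$ from $\hat N$ in the same way. Then

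$$U,\quad V,\quad\theta M,\quad\theta N,\quad\theta A^{1/4}\hat ZB^{1/4}$$

satisfy (5), with $\frac12\operatorname{trace}(U+V)=\|\hat Z\|_F^2$. The choice $\hat Z=\theta A^{1/4}KB^{1/4}$ gives the lower bound in (i). The choice $\hat Z=\theta^{-1}A^{-1/4}ZB^{-1/4}$ gives the upper bound in (ii). $\square$

Part (i) with $m=1$ and $\theta=1$ shows that every SDR of $\mathcal K_1$ produces an SDR of $\sqrt{ab}$, namely

$$(a,u,\mu)\in\mathcal K_1,\quad(b,v,\mu')\in\mathcal K_1,\quad\begin{pmatrix}\mu&z\\\bar z&\mu'\end{pmatrix}\succeq0,\quad t\le z+\bar z-\tfrac12(u+v).\tag{7}$$

If the SDR of $\mathcal K_1$ has lift $\mathcal C$, then the lifted value of (7) is $\Phi_{\mathcal C,I}$. It remains to find a small SDR of $\mathcal K_1$ whose lift nearly fills $\mathcal K_m$.

## 4 The square root step

For Hermitian matrices $G,E,P,Q$, we write $(G,E)\to(P,Q)$ if

$$\begin{pmatrix}G&Y\\Y^*&E\end{pmatrix}\succeq0,\qquad\text{where }Y=\frac{P+Q}2+i\,\frac{P-Q}2.\tag{8}$$

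This is the lift of an LMI of size $2$ that expresses $g,e\ge0$ and $ge\ge\frac12(p^2+q^2)$. It is preserved by a simultaneous congruence of the four matrices.

Our first lemma rests on the fact, due to Kato [11], that the square root of an accretive operator has its numerical range in a sector of half-angle $\pi/4$. We include a direct argument.

**Lemma 4.1.** *Let $G,E\succ0$ satisfy $GE+EG\succ0$. Let $Y=S+iJ$, with $S,J\in\mathbb H_m$, be the square root of $GE$ with positive eigenvalues. Then $P=S+J$ and $Q=S-J$ are positive definite, and*

$$(G,E)\to(P,Q),\qquad PQ+QP=GE+EG.$$

*Proof.* We have $Y=E^{-1/2}(E^{1/2}GE^{1/2})^{1/2}E^{1/2}$. Hence $YE^{-1}Y^*=G$, and (8) holds. Moreover,

$$PQ+QP=2(S^2-J^2)=Y^2+Y^{*2}=GE+EG\succ0.$$

For $t\in[0,1]$, the square of $S+itJ$ has Hermitian part $S^2-t^2J^2\succ0$. So $S+itJ$ has no eigenvalue on the imaginary axis. Its eigenvalues are positive at $t=1$, and by continuity they lie in the open right half-plane at $t=0$. Thus $S\succ0$.

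From $S^2\succeq J^2$ we now get $S\succeq(J^2)^{1/2}\succeq\pm J$, so $P,Q\succeq0$. Both are invertible because $PQ+QP\succ0$. $\square$

**Theorem 4.2** (Invariance of $\mathcal K_m$). *For all $G,E,M\in\mathbb H_m$,*

$$(G,E,M)\in\mathcal K_m\iff\exists P,Q\in\mathbb H_m:\quad(G,E)\to(P,Q)\ \text{ and }\ (P,Q,M)\in\mathcal K_m.$$

*Proof.* Let $(G,E,M)\in\mathcal K_m$ and $\tau>0$. Apply the congruence of Lemma 3.2, then Lemma 4.1. The new triple is balanced, so it lies in $\mathcal K_m$. Undoing the congruence gives $P_\tau,Q_\tau$ with

$$(G+\tau I,E+\tau I)\to(P_\tau,Q_\tau),\qquad(P_\tau,Q_\tau,M)\in\mathcal K_m.$$

By (8) these matrices stay bounded as $\tau\to0$. Any limit point proves the "$\Rightarrow$" part.

Conversely, assume the right-hand side. Then $G,E,M\succeq0$. Let $(G',E',M')\in\mathcal K_m$ be arbitrary. By the first part, there are $P',Q'$ with $(G',E')\to(P',Q')$ and $(P',Q',M')\in\mathcal K_m$. Denote by $Y$ and $Y'$ the corresponding matrices in (8). The trace of a product of two positive semidefinite matrices is nonnegative, so

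$$0\le\operatorname{trace}\begin{pmatrix}G&Y\\Y^*&E\end{pmatrix}\begin{pmatrix}E'&-Y'^*\\-Y'&G'\end{pmatrix}=\operatorname{trace}(GE'+EG')-2\operatorname{Re}\operatorname{trace}YY'.$$

Expanding gives $2\operatorname{Re}\operatorname{trace}YY'=\operatorname{trace}(PQ'+QP')$. Together with Proposition 3.4, this yields

$$\langle(G,E,M),(G',E',M')\rangle\ge\langle(P,Q,M),(P',Q',M')\rangle\ge0.$$

The other direction of Proposition 3.4 shows that $(G,E,M)\in\mathcal K_m$. $\square$

**Example 4.3.** For $k\ge1$, consider the chain

$$(G,E)=(G_0,E_0)\to(G_1,E_1)\to\cdots\to(G_k,E_k),\qquad0\preceq M\preceq G_k,\quad M\preceq E_k.\tag{9}$$

For $m=1$ it represents $\mathcal K_1$, whatever $k$ is. Let $\Phi_k$ be the lifted value of the corresponding SDR (7). We claim that

$$\lim_{k\to\infty}\Phi_k(A,B)=\operatorname{trace}A^{1/2}B^{1/2}\qquad\text{for all }A,B\succ0.$$

The last conditions in (9) imply $(G_k,E_k,M)\in\mathcal K_m$. By Theorem 4.2 the lift is contained in $\mathcal K_m$, so $\Phi_k(A,B)\le\operatorname{trace}A^{1/2}B^{1/2}$.

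For the other inequality, start from the triple $(A^{1/2},\hat U,\hat M)$ of (6) with $\hat Z=A^{1/4}B^{1/4}$. Its three components are positive definite. Apply Lemma 4.1 repeatedly. At every step we have $S^2-J^2=\hat M^2$, hence $S\succeq\hat M$. We also have

$$GE-EG=2i(SJ+JS),\qquad PQ-QP=2(JS-SJ).$$

The squared Frobenius norm of the commutator therefore drops by

$$16\operatorname{trace}SJSJ\ge16\,\lambda_{\min}(\hat M)^2\|J\|_F^2.$$

It follows that $J\to0$, so $G_k$ and $E_k$ both tend to $\hat M$. For any $\theta\in(0,1)$, the triple $(A^{1/2},\hat U,\theta\hat M)$ thus satisfies (9) when $k$ is large. The same holds on the side of $B$. The construction in Proposition 3.5 then gives a feasible point of value $(2\theta-1)\operatorname{trace}A^{1/2}B^{1/2}$, which proves the claim. $\square$

This argument gives no rate that is uniform in $A$ and $B$. To obtain one, we count the orders of magnitude present in a pair. For $G,E\succ0$, let $\nu(G,E)$ be the least number of intervals $[g,4g]$ needed to cover the spectrum of $E^{-1}G$. This number is invariant under congruence, and $\nu(G,E)\le m$. Furthermore,

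$$\kappa^{-1}E\preceq G\preceq\kappa E\quad\Longrightarrow\quad\nu(G,E)\le1+\log_2\kappa.\tag{10}$$

**Lemma 4.4.** *Let $(G,E,M)\in\mathcal K_m$ with $G,E\succ0$, let $\nu=\nu(G,E)$, and let $\delta\in(0,1)$. There are $P,Q\succ0$ such that*

$$(G,E)\to(P,Q),\qquad(P,Q,(1-\delta)M)\in\mathcal K_m,\qquad\frac\delta{4\nu}\,Q\preceq P\preceq\frac{4\nu}\delta\,Q.$$

*Proof.* After a congruence we may assume $E=I$. Let $P_0,Q_0\succeq0$ be given by Theorem 4.2, and let $Y$ be the corresponding matrix in (8). Then $YY^*\preceq G$, and the Hermitian part of $Y$ is $S=\frac12(P_0+Q_0)\succeq0$.

Choose spectral projectors $\Pi_1,\dots,\Pi_\nu$ of $G$, with sum $I$, such that $g_j\Pi_j\preceq G\Pi_j\preceq4g_j\Pi_j$. The operator norm of $\Pi_jY$ is at most $2\sqrt{g_j}$. Hence

$$\Pi_jS\Pi_j\preceq2\sqrt{g_j}\,\Pi_j\preceq2G^{1/2}\Pi_j.$$

By (3) we get $S\preceq2\nu G^{1/2}$, and so $P_0,Q_0\preceq4\nu G^{1/2}$.

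We also have $(G,I)\to(G^{1/2},G^{1/2})$. By convexity of (8), the matrices

$$P=(1-\delta)P_0+\delta G^{1/2},\qquad Q=(1-\delta)Q_0+\delta G^{1/2}$$

satisfy $(G,I)\to(P,Q)$. Both lie between $\delta G^{1/2}$ and $4\nu G^{1/2}$, which gives the bounds of the lemma. Finally, $(P,Q,(1-\delta)M)$ is obtained from $(1-\delta)(P_0,Q_0,M)\in\mathcal K_m$ by increasing the first two components, so it lies in $\mathcal K_m$. $\square$

## 5 An approximation of almost linear size

Well conditioned pairs can be handled by quadrature.

**Proposition 5.1.** *For every $\eta\in(0,\frac12]$, there is an SDR of size $O(\log\frac1\eta)$ of a subset of $\mathbb R^3$ whose lift $\mathcal T_\eta$ has the following properties for every $m$.*

*(i) The set $\mathcal T_\eta$ is closed and contained in $\mathcal K_m$. It contains $(D,D,D)$ for all $D\succeq0$.*

*(ii) If $(G,E,M)\in\mathcal K_m$, $E\succ0$, $\kappa^{-1}E\preceq G\preceq\kappa E$ and $4\eta\kappa^2\le1$, then $(G,E,(1-4\eta\kappa^2)M)\in\mathcal T_\eta$.*

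The explicit SDR and the proof are given in the appendix. We now place this set at the end of a short chain.

**Theorem 5.2** (Uniform relative approximation). *Let $m\ge1$ and $\varepsilon\in(0,\frac12]$. Put*

$$k=\log^*m+1,\qquad\delta=\frac\varepsilon{2k+2},\qquad\eta=\frac{\delta^5}{256}.$$

*Let $\mathcal C$ be the set of $(G,E,M)\in(\mathbb H_m)^3$ for which there are $G_j,E_j\in\mathbb H_m$ with*

$$(G,E)=(G_0,E_0)\to(G_1,E_1)\to\cdots\to(G_k,E_k),\qquad(G_k,E_k,M)\in\mathcal T_\eta.\tag{11}$$

*Then $\Phi_{\mathcal C,K}$ and $\Psi_{\mathcal C}$ are the values of SDPs of size $O(m(\log^*m+\log\frac1\varepsilon))$, whose constraints are jointly linear in $A$, $B$, $Z$ and the auxiliary variables. They satisfy the following bounds.*

*(i) For all $A,B\in\mathbb H_m^+$ and $K\in\mathbb C^{m\times m}$,*
$$(1-\varepsilon)\operatorname{trace}K^*A^{1/2}KB^{1/2}\le\Phi_{\mathcal C,K}(A,B)\le\operatorname{trace}K^*A^{1/2}KB^{1/2}.$$

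*(ii) For all $A,B\in\mathbb H_m^{++}$ and $Z\in\mathbb C^{m\times m}$,*
$$\operatorname{trace}Z^*A^{-1/2}ZB^{-1/2}\le\Psi_{\mathcal C}(Z,A,B)\le(1-\varepsilon)^{-1}\operatorname{trace}Z^*A^{-1/2}ZB^{-1/2}.$$

*Moreover, $\Phi_{\mathcal C,I}$ is the lifted value of an SDR of $\sqrt{ab}$ of size $O(\log^*m+\log\frac1\varepsilon)$. All implied constants are absolute.*

*Proof.* The system (11) is the lift of a scalar system of size

$$2k+O(\log\tfrac1\eta)=O(\log^*m+\log\tfrac1\varepsilon).$$

Proposition 5.1(i) and Theorem 4.2 give $\mathcal C\subset\mathcal K_m$. They also show that the scalar system describes a subset of $\mathcal K_1$. It describes all of $\mathcal K_1$, as one sees by setting $g_j=e_j=\mu$ for $j\ge1$. In view of (7), this proves the statements about sizes and about $\sqrt{ab}$.

Let $\theta=(1-\delta)^{k+1}$, so that $\theta^2\ge1-\varepsilon$. By Proposition 3.5, it remains to show that $(G,E,\theta M)\in\mathcal C$ for every $(G,E,M)\in\mathcal K_m$. The set $\mathcal C$ is closed, because $\mathcal T_\eta$ is closed and (8) bounds each pair of the chain in terms of the previous one. We may therefore assume $G,E\succ0$.

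Applying Lemma 4.4 $k$ times gives a chain of positive definite pairs with $(G_j,E_j,(1-\delta)^jM)\in\mathcal K_m$. Put $\nu_j=\nu(G_j,E_j)$ and $c=3+\log_2\frac1\delta$. The lemma and (10) yield

$$\nu_0\le m,\qquad\nu_{j+1}\le c+\log_2\nu_j.$$

Define $\ell_0=m$ and $\ell_{j+1}=\max(1,\log_2\ell_j)$. We claim that $\nu_j\le2c+\ell_j$. This holds for $j=0$. Since $\ell_j\ge1$ and $2c+1\le2^c$, the induction step is

$$\nu_{j+1}\le c+\log_2\big((2c+1)\ell_j\big)\le2c+\ell_{j+1}.$$

By the definition of $k$, we have $\ell_{k-1}=1$. As $\delta\le\frac18$, it follows that

$$\nu_{k-1}\le7+2\log_2\tfrac1\delta\le\tfrac2\delta.$$

The last application of Lemma 4.4 therefore gives $\kappa^{-1}E_k\preceq G_k\preceq\kappa E_k$ with $\kappa=8/\delta^2$. Since $4\eta\kappa^2=\delta$, Proposition 5.1(ii) shows that $(G_k,E_k,(1-\delta)^{k+1}M)\in\mathcal T_\eta$. Hence $(G,E,\theta M)\in\mathcal C$. $\square$

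**Corollary 5.3.** *For $\varepsilon\in(0,\frac12]$, each of the following functions is approximated within a factor $(1-\varepsilon)^{\pm1}$ by an SDP of size $O(m(\log^*m+\log\frac1\varepsilon))$ in which $A$ and $B$ enter linearly:*

*(i) $\operatorname{trace}A^{3/2}B^{-1/2}$ and $\operatorname{trace}(B^{-1/4}AB^{-1/4})^2$, for $A,B\in\mathbb H_m^{++}$;*

*(ii) $\operatorname{trace}K^*A^pKB^q$, for real symmetric $A,B\succeq0$ and fixed rational $p,q\in(0,\frac12]$, with a constant depending on $p$ and $q$.*

*Proof.* For (i), use $\Psi_{\mathcal C}(A,A,B)$ and $\Psi_{\mathcal C}(A,B,B)$.

For (ii), we use [17, Theorem 4.4]. It states that $A^{2p}$ is the largest element, in the Löwner order, of a set of positive semidefinite matrices described by LMIs of total size $O(m)$ that are affine in $A$. Let $A'$ range over this set, and let $B'$ range over the corresponding set for $B^{2q}$. The function $\operatorname{trace}K^*A'^{1/2}KB'^{1/2}$ is nondecreasing in $A'$ and in $B'$. By Theorem 5.2(i), the supremum of $\Phi_{\mathcal C,K}(A',B')$ therefore has the stated accuracy. $\square$

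**Remark 5.4.** The feasible pairs $(A,B)$ of our SDP form the cone $\mathbb H_m^+\times\mathbb H_m^+$. Every SDR of this cone has size at least $2m$, by the bound on chains of faces (see [4]). For fixed $\varepsilon$, the size in Theorem 5.2(i) is thus optimal up to a factor $O(\log^*m)$.

We do not know whether this factor can be removed, or whether (1) has an exact SDR of size $o(m^2)$. The proof of Theorem 4.2 relies on the self-duality of $\mathcal K_m$, which is tied to the exponent $\frac12$, and we have not found an analogous step for $\operatorname{trace}A^pB^{1-p}$ with other $p\in(0,1)$. Finally, our results concern size and accuracy only. The constants are not optimized, and we have not tested the formulation numerically.

## Appendix

*Proof of Proposition 5.1.* We follow the variational approach of [16, 3], with the trapezoidal rule [18] as quadrature.

**A scalar estimate.** Put $h=\pi^2/\ln(8/\eta)$ and $n=\lceil h^{-1}\ln(1/\eta)\rceil$, so that $n=O(\log^2\frac1\eta)$. For $a,b>0$, define

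$$r(a,b)=\frac{2h}\pi\sum_{|j|\le n}\frac{ab}{ae^{jh}+be^{-jh}}+\eta(a+b).$$

We claim that

$$(1-\eta)\sqrt{ab}\le r(a,b)\le(1+\eta)\sqrt{ab}+\eta(a+b).\tag{12}$$

Let $\phi=\frac12\ln(a/b)$. The Fourier transform of $\operatorname{sech}$ is $\xi\mapsto\pi\operatorname{sech}(\pi\xi/2)$, so Poisson summation gives

$$\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{ab}{ae^{jh}+be^{-jh}}=\sqrt{ab}\,\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh+\phi)=\sqrt{ab}\sum_{l\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi^2l}h\Big)e^{2\pi il\phi/h}.$$

The last sum differs from $1$ by at most $4\sum_{l\ge1}(\eta/8)^l\le\eta$. The terms with $j>n$ contribute at most $bh\sum_{j>n}e^{-jh}\le be^{-nh}\le\eta b$ to the left-hand side. Similarly, those with $j<-n$ contribute at most $\eta a$. This proves (12).

**The representation.** Given $M$ and matrices $Z_j\in\mathbb C^{m\times m}$ for $|j|\le n$, let $W_1,\dots,W_d$, with $d=4n+3$, be the list

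$$\sqrt{2h/\pi}\;e^{jh/2}Z_j,\qquad\sqrt{2h/\pi}\;e^{-jh/2}(M-Z_j)^*\qquad(|j|\le n),\qquad\sqrt{2\eta}\,M.$$

As in the usual small SDR of a Euclidean ball, we arrange this list in a square array. Let $s=\lceil\sqrt d\,\rceil$, and let $\mathbf W$ be an $s\times s$ block matrix containing each $W_l$ once and zeros elsewhere. Denote by $\mathcal Q$ the set of $(G,E,M)$ for which there are matrices $Z_j$ and $\Gamma\in\mathbb H_{sm}$, with diagonal blocks $\Gamma_{11},\dots,\Gamma_{ss}$, such that

$$M\succeq0,\qquad\begin{pmatrix}\Gamma&\mathbf W\\\mathbf W^*&I_s\otimes E\end{pmatrix}\succeq0,\qquad\sum_{l=1}^s\Gamma_{ll}\preceq(1-\eta)G.\tag{13}$$

Finally, put

$$\mathcal T_\eta=\{y+(D,D,D):\ y\in\mathcal Q,\ D\succeq0\}.$$

This is the lift of a scalar system of size $2s+3=O(\log\frac1\eta)$.

The set $\mathcal Q$ is contained in $(\mathbb H_m^+)^3$. It is invariant under congruence and under increasing $E$. For $M\succeq0$, a Schur complement shows that

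$$(G,I,M)\in\mathcal Q\iff\exists(Z_j):\ \sum_{l=1}^dW_lW_l^*\preceq(1-\eta)G.\tag{14}$$

Let $A\succ0$ have eigenvalues $a_1,\dots,a_m$, and write all matrices in an orthonormal basis of eigenvectors of $A$. The expression $\operatorname{trace}(A\sum_lW_lW_l^*)$ separates over the entries of the $Z_j$. Using $\min_z\big(\alpha|z|^2+\beta|w-z|^2\big)=\frac{\alpha\beta}{\alpha+\beta}|w|^2$ for $\alpha,\beta>0$, we obtain

$$\min_{(Z_j)}\ \operatorname{trace}\Big(A\sum_lW_lW_l^*\Big)=\sum_{u,v=1}^mr(a_u,a_v)|M_{uv}|^2.\tag{15}$$

**Proof of (i).** Let $(G,I,M)\in\mathcal Q$, let $X\in\mathbb H_m$ be invertible, and put $A=X^2$. In a basis of eigenvectors of $X$, the relations (12), (14) and (15) give

$$\operatorname{trace}MXMX\le\sum_{u,v}\sqrt{a_ua_v}\,|M_{uv}|^2\le\operatorname{trace}GX^2.$$

By continuity this holds for all $X\in\mathbb H_m$, so $(G,I,M)\in\mathcal K_m$. A congruence extends this to the triples of $\mathcal Q$ with $E\succ0$. Replacing $E$ by $E+\tau I$ and letting $\tau\to0$ gives $\mathcal Q\subset\mathcal K_m$.

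The triple $(D,D,D)$ lies in the convex cone $\mathcal K_m$, so $\mathcal T_\eta\subset\mathcal K_m$. It also lies in $\mathcal T_\eta$, since $0\in\mathcal Q$.

For closedness, write $(G,E,M)\in\mathcal T_\eta$ as $y+(D,D,D)$ with $y\in\mathcal Q$. Then $0\preceq D\preceq G$, and (13) bounds $\Gamma$, then $\mathbf W$, and then the $Z_j$ in terms of $G$ and $E$. Along a convergent sequence in $\mathcal T_\eta$, the auxiliary variables therefore have a convergent subsequence.

**Proof of (ii).** After a congruence we may assume $E=I$. Taking $X=ww^*$ in (4), with $w$ a unit vector, gives $(w^*Mw)^2\le w^*Gw\le\kappa$. Hence $M^2\preceq\kappa I\preceq\kappa^2G$.

Let $A\succ0$. By (12), and by (4) with $X=A^{1/2}$, the minimum in (15) is at most

$$(1+\eta)\operatorname{trace}AG+2\eta\operatorname{trace}AM^2\le(1+3\eta\kappa^2)\operatorname{trace}AG.\tag{16}$$

Consider the set

$$\mathcal U=\Big\{U\in\mathbb H_m:\ U\succeq\sum_lW_lW_l^*\text{ for some }(Z_j)\Big\}\subset\mathbb H_m^+.$$

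It is convex and stable under adding positive semidefinite matrices. It is also closed, since $U$ bounds the $Z_j$. If $(1+3\eta\kappa^2)G$ were not in $\mathcal U$, strict separation would give $A\succeq0$ with

$$\inf_{U\in\mathcal U}\operatorname{trace}AU>(1+3\eta\kappa^2)\operatorname{trace}AG.$$

Since $\mathcal U\subset\mathbb H_m^+$, this would remain true for $A+\tau I$ with small $\tau>0$, contradicting (16).

So there are $Z_j$ with $\sum_lW_lW_l^*\preceq(1+3\eta\kappa^2)G$. Multiply $M$ and all the $Z_j$ by $\theta=1-4\eta\kappa^2\in[0,1]$. Since

$$\theta^2(1+3\eta\kappa^2)\le1-\eta\kappa^2\le1-\eta,$$

the equivalence (14) shows that $(G,I,\theta M)\in\mathcal Q\subset\mathcal T_\eta$. $\square$
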